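\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PT}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\RNC}{\mathrm{RNC}}
\newcommand{\polyL}{\mathrm{polyL}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\AMS}{\mathit{AnyMin}\mathrm{SAT}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Corr}{\mathit{Corr}}
\newcommand{\Next}{\mathit{Next}}

\title{The Parallel Complexity of Computing Minimal Assignments\\
of Monotone Circuits and Formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}

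\begin{document}
\maketitle

\centerline{\large\bf R\'esum\'e}
\medskip
Nous \'etudions le calcul d'une affectation satisfaisante qui soit
lexicographiquement minimale pour un ordre des variables laiss\'e au choix
de l'algorithme. Ce probl\`eme est $\PT$-complet, pour les r\'eductions
$\NC$, d\'ej\`a pour les circuits monotones de taille $s$ et de profondeur
au plus $(\log s)^2$, dont la satisfaisabilit\'e est pourtant dans $\NC$.
Pour les formules monotones, il se r\'esout en espace polylogarithmique si
et seulement s'il en va de m\^eme de tout probl\`eme de $\PT$.

\medskip
\noindent\emph{Mots-cl\'es:} calcul parall\`ele, $\PT$-compl\'etude,
recherche et d\'ecision.

\bigskip
\centerline{\large\bf Abstract}
\medskip
We study the problem of finding a satisfying assignment that is
lexicographically minimal for some ordering of the variables, which the
algorithm may choose. We show that it is $\PT$-complete under $\NC$
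reductions already for monotone circuits of size $s$ and depth at most
$(\log s)^2$, although satisfiability of such circuits is in $\NC$. Hence
maximal independent sets can be found in $\NC$ for all $\NC$-decidable
independence systems if and only if $\PT=\NC$. This is an oracle-free
counterpart of the lower bound of Karp, Upfal and Wigderson for parallel
search. For monotone formulae, and even for monotone threshold formulae of a
certain constant depth, the problem is solvable in polylogarithmic space if
and only if every problem in $\PT$ is.

\section{Introduction}

In 1988 Karp, Upfal and Wigderson \cite{kuw} published a study of the
question whether search reduces to decision in parallel, as it does
sequentially by self-reducibility. They phrased it in terms of
\emph{independence systems}, that is, nonempty families of subsets of an
$n$-element set that are closed under taking subsets. A maximal independent
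set can be found with $n$ independence tests, one after the other. They
showed that if the test is an oracle, then $O(\sqrt n)$ randomized rounds of
polynomially many queries suffice, and $\Omega((n/\log n)^{1/3})$ rounds are
necessary. The lower bound rests on a partition of the ground set that is
hidden from the algorithm. It gives no information about a test that is
handed to the algorithm as a circuit.

Ten years later Reith and Vollmer \cite{rv} compared decision and
optimization for Schaefer's classes of propositional formulae. They proved
that computing the lexicographically minimal satisfying assignment is either
possible in polynomial time or complete for Krentel's class OptP \cite{kre},
and that in the presence of constants it is hard exactly when satisfiability
is. They point out that little is known about the relation between decision
and optimization in general. They also note that their reduction for
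formulae without constants relies on choosing the ordering of the variables.

What remains of the hardness if the algorithm chooses the ordering? An
assignment is lexicographically minimal for some ordering if and only if it
is minimal in the componentwise order. For a satisfiable monotone function,
the sets of zeros of the satisfying assignments form an independence system,
and the minimal assignments correspond to its maximal sets. So here the
question is that of Karp, Upfal and Wigderson, without the oracle.

In parallel computation the choice of the ordering matters a great deal.
Finding the lexicographically first maximal independent set of a graph is
$\PT$-complete \cite{cook}, and the same holds for many other hereditary
properties \cite{miy,ghr}. Yet \emph{some} maximal independent set can be
found in $\NC$, in graphs \cite{kw,luby} and in hypergraphs of any fixed
rank \cite{har}. For perfect matching, search reduces in $\NC$ to a weighted
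decision problem \cite{av}. To our knowledge it has been open whether
finding an arbitrary maximal set can be $\PT$-hard when independence is
decidable in $\NC$.

In this paper we show that it can. Finding any minimal satisfying assignment
of a monotone circuit of size $s$ and depth at most $(\log s)^2$ is
$\PT$-complete under $\NC$ reductions. Thus maximal sets can be found in
$\NC$ for all $\NC$-decidable independence systems if and only if $\PT=\NC$.
The hardness comes with a polynomial gap. For some constant $\gamma>0$,
every minimal assignment of our circuits has at most $n^{1-\gamma}$ ones
among its $n$ variables, but it is $\PT$-hard to find a satisfying
assignment with as few as $n^{1-\gamma}$ zeros. We also obtain a
classification of the problem for circuits of this depth over any finite
basis with constants.

The difficulty is caused by monotonicity. The circuit has to accept every
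fragment of a correct solution. Suppose that a fragment describes only a late
step of a long computation. A circuit of small depth has no evident way to
tell it from a wrong version. If it accepts both, an algorithm can start from
the wrong one and complete it to a useless minimal assignment. We avoid this
by using the number of zeros as a clock. The condition attached to step $j+1$
cannot fail until there are many zeros. By then the condition attached to
step $j$ has forced the assignment to exhibit a short list of candidates for
the first $j$ steps, among them the true one. The circuit recovers this list
and computes one more step.

Increasing thresholds also occur in the lower bound of \cite{kuw}. For the
list recovery we borrow two ideas from coding theory: decoding the halves of
a message recursively and filtering the pairs \cite{npr}, and naming a
candidate by its value at one point \cite{stv}. We have to carry them out
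without negations.

For formulae our reductions have quasi-polynomial size. In
Sect.~\ref{sec:form} we prove that minimal assignments of monotone formulae
can be computed in polylogarithmic space if and only if all of $\PT$ can be
decided in polylogarithmic space. The same holds for monotone threshold
formulae of a certain constant depth.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and $e_\ell$ for the $\ell$th unit vector.
Logarithms are binary. For assignments, $x\le x'$ means $x_v\le x'_v$ for
every variable $v$. A \emph{minimal assignment} of a circuit is a satisfying
assignment that is minimal with respect to $\le$. By $Z(x)$ we denote the set
of variables that are $0$ in $x$.

Let $B$ be a finite set of boolean functions. A \emph{$B$-circuit} is a
circuit over a given list of variables whose gates are constants or functions
from $B$. It is \emph{shallow} if it has $s$ gates and depth at most
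$(\log s)^2$. A \emph{monotone circuit} is a $\{\wedge,\vee\}$-circuit, with
fan-in two. A \emph{monotone threshold circuit} has gates of unbounded fan-in
of the form ``at least $t$ of the inputs are $1$,'' where inputs may be
repeated. Its size counts gates and wires. Constants, conjunctions and
disjunctions are special threshold gates. A \emph{formula} is a circuit whose
gates have fan-out at most one.

We use the standard uniform classes $\NC$ and $\RNC$, for languages and for
functions; see \cite{ghr}. By $\polyL$ we denote the class of languages
decidable in space $(\log n)^{O(1)}$. Every $\NC$ function is computable in
polylogarithmic space \cite{bor}.

A \emph{program} of length $k$ is a sequence of $k$ instructions.
Instruction $g$ sets the bit $b_g$ either to a constant or to
$\mathrm{NOR}(b_{g'},b_{g''})$, where $g',g''<g$. The \emph{value} of the
program is $b_k$. By inserting constant instructions at the beginning, we
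always assume that $k$ is a power of two and that $k\ge16$.

We will use three known results.

\begin{proposition}[\cite{lad}, see also \cite{ghr}]\label{cvp}
Deciding whether a program has value $1$ is $\PT$-complete under logspace
many-one reductions.
\end{proposition}

\begin{proposition}[\cite{bat}]\label{sort}
A threshold gate with $r$ inputs is computed by a monotone circuit of size
$r^{O(1)}$ and depth $O(\log^2r)$, constructible in space $O(\log r)$.
\end{proposition}

Call $B$ \emph{affine} (\emph{conjunctive}, \emph{disjunctive}, resp.) if each
of its functions is a sum modulo two (a conjunction, a disjunction, resp.) of
variables and constants. Call $B$ \emph{monotone} if each of its functions is
monotone.

\begin{proposition}[\cite{post}]\label{post}
If $B$ is neither affine, conjunctive nor disjunctive, then $\wedge$ and
$\vee$ are computed by $B$-circuits. If in addition $B$ is not monotone, then
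so is $\neg$.
\end{proposition}

\section{Minimization Problems with a Free Ordering}

We first record what it means to leave the ordering to the algorithm.

\begin{proposition}
A satisfying assignment is minimal if and only if it is the
lexicographically smallest satisfying assignment for some ordering of the
variables.
\end{proposition}

\begin{proof}
If $x'\le x$ and $x'\ne x$, then $x'$ precedes $x$ lexicographically under
every ordering. Conversely, let $x$ be minimal and put the variables of
$Z(x)$ first. A satisfying assignment $x'$ that is lexicographically at most
$x$ vanishes on $Z(x)$. Hence $x'\le x$, and so $x'=x$.
\end{proof}

This leads to the following problem.

\begin{quote}
\begin{tabular}{@{}ll}
\textsc{Problem:}  & $\AMS(B)$\\
\textsc{Instance:} & a shallow $B$-circuit $G$\\
\textsc{Output:}   & any minimal assignment of $G$, or ``unsatisfiable''
                     if there is none
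\end{tabular}
\end{quote}

We write $\AMS$ for the case $B=\{\wedge,\vee\}$. Shallow circuits can be
evaluated in $\NC$, level by level. A partial assignment of a monotone circuit
extends to a satisfying one if and only if its completion by ones is
satisfying. So the decision problem belonging to $\AMS$ is in $\NC$, whatever
constants are substituted.

A minimal assignment of any satisfiable monotone circuit or monotone threshold
circuit is found in polynomial time by the \emph{greedy algorithm}: start with
all ones, and set each variable in turn to $0$ if the circuit stays satisfied.

Since an instance may have many correct outputs, we adapt Krentel's metric
reductions \cite{kre} as follows. A language $L$ is \emph{$\NC$-reducible} to
a search problem if there are $\NC$ functions $g_1,g_2$ such that for every
word $v$ and \emph{every} correct output $x$ on the instance $g_2(v)$,
\[
 v\in L\iff g_1(x,v)=1 .
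\]
A search problem is \emph{$\PT$-hard} if every language in $\PT$ is
$\NC$-reducible to it. It is \emph{$\PT$-complete} if in addition it is
solvable in polynomial time.

\section{A Completeness Theorem for $\PT$}

We begin with the list recovery. Let $k\ge16$ be a power of two and let $p$ be
a prime. A \emph{code} for $k$ is a finite indexed family $\Phi$ of linear
forms $\F_p^k\to\F_p$ that includes the coordinate forms
$\pi_1,\dots,\pi_k$ and satisfies $|\Phi|\ge p$. Members with different
indices count as different, even if they are equal as maps. A \emph{label} is
a pair $(\varphi,z)\in\Phi\times\F_p$. A string $w\in\{0,1\}^k$ is encoded by
the set of labels
\[
 K(w)=\{(\varphi,\varphi(w))\mid\varphi\in\Phi\}.
\]

\begin{definition}\label{dec}
A \emph{decoder} for $\Phi$ is a monotone threshold circuit with one input
$\lambda(\varphi,z)$ for each label. We view the input as a set $\Lambda$ of
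labels. The outputs are $E(a,y,\varphi,z)$, where $a$ ranges over a finite
nonempty set, $y,z\in\F_p$ and $\varphi\in\Phi$. We require two properties.
\begin{enumerate}
\item[(D1)] If $w\in\{0,1\}^k$ and $K(w)\subseteq\Lambda$, then for every $a$
there is a $y$ such that $E(a,y,\varphi,\varphi(w))=1$ for all $\varphi$.
\item[(D2)] If $|\Lambda|\le k^6|\Phi|$, then some $a$ is \emph{good}. This
means that for every $y$ there is a $w\in\{0,1\}^k$ such that, for all
$\varphi$ and $z$, $E(a,y,\varphi,z)=1$ implies $z=\varphi(w)$.
\end{enumerate}
\end{definition}

One may think of $a$ as a way of naming strings and of $y$ as a name. By (D1)
every string encoded in $\Lambda$ has a name, however large $\Lambda$ is. By
(D2) the names can be made unambiguous when $\Lambda$ is small.

The \emph{dyadic intervals} are the $2k-1$ sets obtained from $[k]$ by repeated
halving, including $[k]$ itself. The two halves of a dyadic interval $J$ are
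denoted by $J'$ and $J''$.

\begin{lemma}\label{code1}
There is a code for $k$ with $|\Phi|\le4k^{18}$ that has a decoder of size
$k^{O(1)}$ and depth $O(\log k)$ using only conjunctions and disjunctions of
unbounded fan-in. Both are constructible in space $O(\log k)$.
\end{lemma}

\begin{proof}
Let $p$ be the least prime with $p\ge k^{17}$, so that $p\le2k^{17}$. For a
dyadic interval $J$ and $u\in\F_p$ let
\[
 \varphi_{J,u}(w)=\sum_{\ell\in J}w_\ell\,u^{\ell-1}.
\]
These forms make up $\Phi$. We have $\pi_\ell=\varphi_{\{\ell\},1}$ and
$p\le|\Phi|<2kp$. We write $w(u)$ for $\varphi_{[k],u}(w)$, thus reading $w$
as a polynomial of degree less than $k$.

Given $\Lambda$, call $w\in\{0,1\}^k$ \emph{valid on $J$} if $w$ vanishes
outside $J$ and $(\varphi_{I,u},\varphi_{I,u}(w))\in\Lambda$ for all dyadic
$I\subseteq J$ and all $u$. So $w$ is valid on $[k]$ if and only if
$K(w)\subseteq\Lambda$. For $|J|>1$, the strings valid on $J$ are exactly the
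sums $w=w'+w''$ such that $w'$ is valid on $J'$, $w''$ is valid on $J''$, and
$(\varphi_{J,u},w(u))\in\Lambda$ for all $u$.

The parameter $a$ ranges over $\F_p$. We build the following gates for each
$a$, and omit $a$ from the notation. For $J=\{\ell\}$ let
\[
 E_J(y,\varphi,z)=
 \bigvee_{\substack{w\in\{0,e_\ell\}\\ w(a)=y,\ \varphi(w)=z}}\
 \bigwedge_{u}\lambda(\varphi_{J,u},w(u)).
\]
For $|J|>1$ let
\begin{align*}
 S_J(y',y'',\varphi,z)&=\bigvee_{z'+z''=z}
   \bigl(E_{J'}(y',\varphi,z')\wedge E_{J''}(y'',\varphi,z'')\bigr),\\
 T_J(y',y'')&=\bigwedge_u\bigvee_t
   \bigl(S_J(y',y'',\varphi_{J,u},t)\wedge\lambda(\varphi_{J,u},t)\bigr),\\
 E_J(y,\varphi,z)&=\bigvee_{y'+y''=y}
   \bigl(S_J(y',y'',\varphi,z)\wedge T_J(y',y'')\bigr),
\end{align*}
where $u,t,y',y'',z',z''$ range over $\F_p$. The outputs are the gates
$E_{[k]}$. Each halving adds a constant number of layers, and each gate has
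an index of $O(\log k)$ bits. This gives the bounds on size, depth and space.

If $w$ is valid on $J$, then $E_J(w(a),\varphi,\varphi(w))=1$ for all
$\varphi$. This follows by induction on $|J|$ from the linearity of the forms,
taking $y'=w'(a)$ and $y''=w''(a)$. Hence (D1) holds.

Now let $|\Lambda|\le k^6|\Phi|<2k^7p$. A string $w$ valid on $J$ contributes
the $p$ labels $(\varphi_{J,u},w(u))$ to $\Lambda$, and two such strings share
fewer than $k$ of them. If $M=4k^7$ strings were valid on $J$, we would get
\[
 |\Lambda|\ge Mp-M^2k/2=4k^7p-8k^{15}\ge2k^7p ,
\]
a contradiction. So fewer than $M$ strings are valid on each $J$. The number
of points at which two distinct strings valid on a common interval agree is
therefore less than $2k\cdot(M^2/2)\cdot k=16k^{16}\le p$. Choose an $a$ that
is not such a point. Then for all $J$ and $y$, at most one string $w$ valid on
$J$ has $w(a)=y$.

We claim that $E_J(y,\varphi,z)=1$ implies that this $w$ exists and that
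$z=\varphi(w)$. For $|J|=1$ this is the definition. For $|J|>1$ take $y',y''$
from a true disjunct. By induction there are strings $w'$ and $w''$, valid on
$J'$ and $J''$, with $w'(a)=y'$ and $w''(a)=y''$. Put $w=w'+w''$, so that
$w(a)=y$. Since $w'$ and $w''$ are unique, the induction hypothesis shows for
all $\psi\in\Phi$ and all $t$ that $S_J(y',y'',\psi,t)=1$ implies $t=\psi(w)$.
Thus $z=\varphi(w)$, and $T_J(y',y'')=1$ shows that $w$ is valid on $J$. This
proves the claim.

For $J=[k]$ the claim says that $a$ is good. (If no valid string has the value
$y$ at $a$, then all outputs for $y$ are $0$, and any $w$ will do.) Hence (D2)
holds.
\end{proof}

Next we describe how an assignment exhibits a set of labels. Let $q$ be a
prime. For a \emph{direction} $d=(s,t)\in\F_q^2$ and $c\in\F_q$ consider the
plane
\[
 H(d,c)=\{v\in\F_q^3\mid v_1+sv_2+tv_3=c\}.
\]
The $q$ planes of one direction partition $\F_q^3$, and each has $q^2$ points.
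A direction is \emph{$\theta$-light} for a set $Z\subseteq\F_q^3$ if one of its
planes contains at most $\theta$ points of $Z$. The standard second moment
count for points and planes shows that the number of light directions drops
quickly once $|Z|$ exceeds $q\theta$.

\begin{lemma}\label{planes}
Let $\theta\ge0$ and $\Delta\ge1$ be integers, and let $Z\subseteq\F_q^3$.
\begin{enumerate}
\item If $|Z|\le q\theta$, then every direction is $\theta$-light.
\item If $|Z|\ge q(\theta+\Delta)$, then at most $q^3(\theta+\Delta)/\Delta^2$
directions are $\theta$-light.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement is the pigeonhole principle. For the second we may assume
$|Z|=q(\theta+\Delta)$, since light directions stay light when points are
removed. Two distinct points lie in a common plane for at most $q$ directions.
Counting ordered pairs of points of $Z$ gives
$\sum_{d,c}|Z\cap H(d,c)|^2\le q^2|Z|+q|Z|^2$, and hence
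\[
 \sum_{d,c}\bigl(|Z\cap H(d,c)|-|Z|/q\bigr)^2
 =\sum_{d,c}|Z\cap H(d,c)|^2-q|Z|^2\le q^3(\theta+\Delta).
\]
Each $\theta$-light direction contributes at least $\Delta^2$ to the left side.
\end{proof}

We can now give the main construction. We state it for an arbitrary decoder,
because a second one will be used in Sect.~\ref{sec:form}.

\begin{theorem}\label{constr}
Let a program of length $k$, a code $\Phi$ for $k$ and a decoder for $\Phi$ be
given. There are monotone threshold circuits $G$ and $\Out$ in
$n\le(3k^2|\Phi|)^3$ variables with the following properties.
\begin{enumerate}
\item $G$ is satisfiable, and every minimal assignment of $G$ has at most $n/k$
ones.
\item If $x$ satisfies $G$ and has at least $n/k$ zeros, then $\Out(x)$ is the
value of the program.
\end{enumerate}
Both circuits consist of one layer of threshold gates on the variables, copies
of the decoder working side by side, and a constant number of further layers of
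conjunctions and disjunctions. They are computable in logspace from the program,
the code and the decoder.
\end{theorem}

\begin{proof}
Let $q$ be the least prime with $q\ge k(k+1)|\Phi|$, so that $q\le3k^2|\Phi|$.
The variables are the $n=q^3$ points of $\F_q^3$. Put
$\Delta=\lceil q^2/(2k^2)\rceil$. As $q\ge k(k+1)$, we have
$\Delta\le q^2/(k(k+1))$, that is,
\begin{equation}\label{eq:top}
 (k+1)q\Delta\le n/k .
\end{equation}
Number the members of $\Phi$ from $0$, and represent $\F_p$ by
$\{0,\dots,p-1\}$. Since $p\le|\Phi|\le q$, this identifies the labels with
distinct directions. For $0\le j\le k$ let $\Lambda_j(x)$ be the set of labels
that are $j\Delta$-light for $Z(x)$. Membership of a label $d$ in
$\Lambda_j(x)$ is computed by the monotone circuit
\[
 \lambda_j(d)=\bigvee_{c\in\F_q}
 \bigl[\text{at least $q^2-j\Delta$ variables of $H(d,c)$ are $1$}\bigr].
\]
We have $(j+1)q^3/\Delta\le3k^3q\le9k^5|\Phi|\le k^6|\Phi|$. So
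Lemma~\ref{planes} yields
\begin{align}
 |Z(x)|\le jq\Delta&\ \Longrightarrow\
   \Lambda_j(x)\text{ contains all labels},\label{eq:all}\\
 |Z(x)|\ge(j+1)q\Delta&\ \Longrightarrow\
   |\Lambda_j(x)|\le k^6|\Phi|.\label{eq:few}
\end{align}

\medskip\noindent\emph{Step 1: the function.}
Let $b^j=(b_1,\dots,b_j,0,\dots,0)$ record the first $j$ steps of the program.
Let $F_j(x)=1$ if and only if $K(b^j)\subseteq\Lambda_j(x)$, and put
$F=F_0\wedge\dots\wedge F_k$. The circuit $G$ will compute $F$.

The assignment of all ones satisfies $F$. Let $x$ be any satisfying assignment.
For each $j$ and each label in $K(b^j)$, choose a plane of that direction with
at most $j\Delta$ zeros. If we set all variables outside the chosen planes to
$0$, then $F$ remains satisfied. So if $x$ is minimal, all its ones lie in the
chosen planes. Their number is then at most $(k+1)|\Phi|q^2\le n/k$.

\medskip\noindent\emph{Step 2: the circuit.}
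The definition of $F$ refers to the bits $b_g$, which the reduction does not
know. We have to build $G$ from the instructions alone. For $0\le j\le k$ let
$E_j$ be a copy of the decoder with inputs $\lambda_j$. Fix $j$, $a$ and $y$,
and abbreviate $E_j(a,y,\varphi,z)$ by $\langle\varphi=z\rangle$.

For $g\in[k]$ and $\beta\in\{0,1\}$ we define a gate $\Val(g,\beta)$. If
instruction $g$ is a constant, this gate is the constant $1$ or $0$, according
to whether $\beta$ equals that constant. Otherwise
\[
 \Val(g,\beta)=\bigvee_{\mathrm{NOR}(\beta',\beta'')=\beta}
 \bigl(\langle\pi_{g'}=\beta'\rangle\wedge\langle\pi_{g''}=\beta''\rangle\bigr).
\]
The next two gates check that $y$ names $b^j$ and, for $j<k$, that the labels
of $b^{j+1}$ are present:
\begin{align*}
 \Corr_{j,a,y}&=\bigwedge_{g\le j}\bigvee_\beta
   \bigl(\Val(g,\beta)\wedge\langle\pi_g=\beta\rangle\bigr)
   \ \wedge\ \bigwedge_{g>j}\langle\pi_g=0\rangle,\\
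 \Next_{j,a,y}&=\bigvee_\beta\Bigl(\Val(j+1,\beta)\wedge
   \bigwedge_\varphi\bigvee_z\bigl(\langle\varphi=z\rangle\wedge
   \lambda_{j+1}(\varphi,\,z+\beta\varphi(e_{j+1}))\bigr)\Bigr).
\end{align*}
The sum in the last line is taken in $\F_p$. Finally let
\[
 G_0=\bigwedge_\varphi\lambda_0(\varphi,0),\qquad
 G_{j+1}=\bigwedge_a\bigvee_y\bigl(\Corr_{j,a,y}\wedge\Next_{j,a,y}\bigr),
 \qquad G=\bigwedge_{j=0}^kG_j,
\]
\[
 \Out=\bigwedge_a\bigvee_y\bigl(\Corr_{k,a,y}\wedge E_k(a,y,\pi_k,1)\bigr).
\]
These circuits have the stated shape and can be written down in logspace.

\medskip\noindent\emph{Step 3: correctness.}
Fix $x$ and $j$. We prove two facts, in which the statements about $\Next$
apply for $j<k$.

(A) \emph{Let $F_j(x)=1$. Then for every $a$ there is a $y$ such that
$\Corr_{j,a,y}$ and all gates $\langle\varphi=\varphi(b^j)\rangle$ are true.
If $F_{j+1}(x)=1$, then $\Next_{j,a,y}$ is true as well.}

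Take the $y$ given by (D1) for $w=b^j$. An instruction $g\le j+1$ reads only
positions up to $j$, so $\Val(g,b_g)$ is true for these $g$. This makes
$\Corr_{j,a,y}$ true. For $\Next_{j,a,y}$ choose $\beta=b_{j+1}$ and
$z=\varphi(b^j)$, and use
\begin{equation}\label{eq:lin}
 \varphi(b^j)+b_{j+1}\varphi(e_{j+1})=\varphi(b^{j+1}).
\end{equation}

(B) \emph{Let $|Z(x)|\ge(j+1)q\Delta$. Then there is an $a$ such that the
following holds for every $y$ with $\Corr_{j,a,y}$ true. The gate
$\langle\varphi=z\rangle$ can be true only for $z=\varphi(b^j)$, and
$\Next_{j,a,y}$ can be true only if $F_{j+1}(x)=1$.}

By \eqref{eq:few} and (D2) there is a good $a$. Let $w$ be the string that
(D2) associates with $y$. If $\Val(g,\beta)$ is true, then $\beta$ is the
result of applying instruction $g$ to the entries of $w$. So $\Corr_{j,a,y}$
forces $w$ to obey the first $j$ instructions and to vanish afterwards. Hence
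$w=b^j$. A true disjunct of $\Next_{j,a,y}$ must now have $\beta=b_{j+1}$, and
it must use $z=\varphi(b^j)$ for each $\varphi$. By \eqref{eq:lin} we get
$K(b^{j+1})\subseteq\Lambda_{j+1}(x)$.

We conclude that $G$ computes $F$. Clearly $G_0=F_0$. If $F(x)=1$, then
$G(x)=1$ by (A). Conversely, let $G(x)=1$ and $0\le j<k$.
\begin{description}
\item[Case 1:] $|Z(x)|<(j+1)q\Delta$. Then $F_{j+1}(x)=1$ by \eqref{eq:all}.
\item[Case 2:] $|Z(x)|\ge(j+1)q\Delta$. Then the conjunct of $G_{j+1}$ for the
$a$ given by (B) shows that $F_{j+1}(x)=1$.
\end{description}
Thus $F(x)=1$. Together with Step~1 this proves the first property.

For the second, let $x$ satisfy $G$ and have at least $n/k$ zeros. Then
$F_k(x)=1$, and $|Z(x)|\ge(k+1)q\Delta$ by \eqref{eq:top}. If $b_k=1$, then
$\Out(x)=1$ by (A). If $b_k=0$, then the conjunct of $\Out$ for the $a$ given
by (B) is false.
\end{proof}

The circuit cannot in general decode $b^{j+1}$ from $\Lambda_{j+1}(x)$ at the
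moment when $F_{j+1}$ first becomes able to fail, since that set may still be
large. This is why it obtains $b^{j+1}$ from $\Lambda_j(x)$. It is also where
we use that each step is determined by the earlier ones.

\begin{theorem}[Completeness Theorem for $\AMS$]\label{main}
Finding any minimal assignment of a shallow monotone circuit is
$\PT$-complete under $\NC$ reductions.

Moreover, let $\gamma=1/63$, and consider satisfiable shallow monotone circuits
in $n$ variables all of whose minimal assignments have at most $n^{1-\gamma}$
ones. For these it is $\PT$-hard to find a satisfying assignment with at least
$n^{1-\gamma}$ zeros.
\end{theorem}

\begin{proof}
The greedy algorithm solves the problem in polynomial time. For hardness, by
Proposition~\ref{cvp} it suffices to determine the value of a program of
length $k$. Apply Theorem~\ref{constr} with the decoder of Lemma~\ref{code1}.
Replace the bottom layer of threshold gates using Proposition~\ref{sort}, and
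replace all other gates by balanced binary trees. Then $G$ and $\Out$ become
monotone circuits of size $k^{O(1)}$ and depth $O(\log^2k)$, constructible in
logspace. Adding polynomially many unused gates makes them shallow.

The function $g_2$ outputs $G$, and $g_1$ evaluates $\Out$ on the returned
assignment. A minimal assignment has at least $n-n/k\ge n/k$ zeros, so $g_1$
returns the value of the program. For the second statement note that
$n\le(12k^{20})^3\le k^{63}$, and hence $n/k\le n^{1-\gamma}$.
\end{proof}

Consider a family that assigns to each word $v$ an independence system on
$[n(v)]$, where $n(v)$ is computable in unary in $\NC$. Call the family
\emph{$\NC$-decidable} if, given $v$ and a set, independence can be tested in
$\NC$.

\begin{corollary}\label{kuwcor}
Every $\NC$-decidable family of independence systems has an $\NC$ algorithm for
finding a maximal independent set if and only if $\PT=\NC$. Every such family
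has an $\RNC$ algorithm if and only if $\PT\subseteq\RNC$.
\end{corollary}

\begin{proof}
The bits of the greedily computed maximal set form a language in $\PT$.
Computing them side by side, with amplification in the randomized case, gives
the ``if'' parts. Conversely, assign to each program the system
$\{Z(x)\mid G(x)=1\}$, with $G$ as in the proof of Theorem~\ref{main}. This
family is $\NC$-decidable, and any maximal independent set yields the value of
the program in $\NC$. Maximality can be tested in $\NC$ by trying all single
additions, so wrong outputs of a randomized algorithm are recognized.
\end{proof}

The reduction limits weaker speed-ups too. Suppose that for every
$\varepsilon>0$ the problem $\AMS$ can be solved in parallel time
$O(N^\varepsilon)$ with polynomially many processors, where $N$ is the input
length. Then the same is true of every problem in $\PT$.

We can now classify all finite bases. Recall that constants are allowed.

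\begin{corollary}[Classification Theorem for $\AMS(B)$]
Let $B$ be a finite set of boolean functions. If $B$ is affine, conjunctive or
disjunctive, then $\AMS(B)$ is solvable in $\NC$. Otherwise, if $B$ is monotone,
it is $\PT$-complete. In all other cases it is $\NP$-hard.
\end{corollary}

\begin{proof}
For affine or disjunctive $B$, evaluate the circuit on the zero vector and on
all unit vectors. Output the first of these that is satisfying. If there is
none, the circuit is unsatisfiable. For conjunctive $B$, evaluate it on all
vectors with at most one zero. This shows whether it is satisfiable and which
variables must be $1$.

In the other two cases Proposition~\ref{post} lets us replace each gate
$\wedge$ or $\vee$, and for non-monotone $B$ also each gate $\neg$, by a
$B$-circuit of constant size. Polynomial padding makes the result shallow. We
apply this to the circuits of Theorem~\ref{main} and to balanced circuits for
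3-CNF formulae, respectively.
\end{proof}

In the first two cases satisfiability is in $\NC$, and in the third it is
$\NP$-complete. So unless $\PT=\NC$, the second case consists of exactly those
bases for which decision is in $\NC$ and minimization with a free ordering is
not.

\begin{example}
If variables range over a domain of polynomial size, we can dispense with
minimality altogether. Given a program, take $G$ as in the proof of
Theorem~\ref{main} and let $s=\lceil n/k\rceil$. A \emph{solution} is a list
$(v_1,\dots,v_s)$ of distinct variables of $G$ such that the assignment with
exactly these zeros satisfies $G$.

Suppose some of the entries are prescribed. They extend to a solution if and
only if they are distinct and the assignment with exactly these zeros satisfies
$G$. Indeed, that assignment then lies above a minimal one, and the remaining
entries can be taken from the at least $s$ zeros of the latter. So every
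question a self-reduction might ask, for any choice of prescribed entries, can
be answered in $\NC$. Yet finding any solution is $\PT$-complete by
Theorem~\ref{constr}.
\end{example}

\section{An Equivalence Theorem for Formulae}\label{sec:form}

Unfolding the circuits of Theorem~\ref{main} gives formulae of size
$k^{O(\log k)}$. At this size we can do more, namely make the depth constant.
We use a fresh parameter for each level of halving, which removes the need to
filter the candidates.

\begin{lemma}\label{code2}
There is a code for $k$ with a decoder of constant depth and size
$k^{O(\log k)}$. Both are constructible in space $O(\log^2k)$.
\end{lemma}

\begin{proof}
Let $k=2^m$, and let $p$ be the least prime with $p\ge k^{31}$. For
$a\in\F_p^m$ define
\[
 \varphi_{\{\ell\},a}=\pi_\ell,\qquad
 \varphi_{J,a}=\varphi_{J',a}+a_h\,\varphi_{J'',a}
 \quad\text{for dyadic $J$ with }|J|=2^h>1 .
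\]
The code is indexed by all pairs $(J,a)$, so $p\le|\Phi|<2kp^m$. For $|J|=2^h$
the map $\varphi_{J,a}$ depends only on $a_1,\dots,a_h$. Given $\Lambda$, let
$Y_J(a)$ be the set of all $y$ such that $(\varphi_{J,\tilde a},y)\in\Lambda$
for every $\tilde a$ that agrees with $a$ in the first $h$ coordinates. This set
also depends only on $a_1,\dots,a_h$, and the statement $y\in Y_J(a)$ is a
conjunction of inputs.

The parameter of the decoder is $a\in\F_p^m$. Fix $a$ and $y$. A \emph{path}
to $(\ell,\beta)\in[k]\times\{0,1\}$ assigns a value $y_J\in\F_p$ to each dyadic
interval containing $\ell$, and to both halves of each such interval of size
greater than one. We require $y_{[k]}=y$, $y_{\{\ell\}}=\beta$, and
$y_J=y_{J'}+a_hy_{J''}$ whenever $\ell\in J$ and $|J|=2^h>1$. Let
$R(\ell,\beta)$ say that some path to $(\ell,\beta)$ has $y_J\in Y_J(a)$ for all
its intervals $J$. This is a disjunction of $p^{O(m)}$ conjunctions of inputs.

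Write $\varphi(w)=\sum_\ell c_\ell w_\ell$ with integers $0\le c_\ell<p$, and
let $c=\sum_\ell c_\ell$. We set
\[
 E(a,y,\varphi,z)=\bigvee_{\substack{0\le t\le c\\ t\equiv z\ (\mathrm{mod}\ p)}}
 \Bigl(\Bigl[\sum_\ell c_\ell R(\ell,1)\ge t\Bigr]\wedge
       \Bigl[\sum_\ell c_\ell R(\ell,0)\ge c-t\Bigr]\Bigr).
\]
The brackets are threshold gates with repeated inputs. The circuit has depth
five, and its gates have indices of $O(\log^2k)$ bits.

If $K(w)\subseteq\Lambda$, then $\varphi_{J,a}(w)\in Y_J(a)$ for all $J$ and $a$.
For $y=\varphi_{[k],a}(w)$ these values provide paths that make every
$R(\ell,w_\ell)$ true. Choosing $t=\sum_\ell c_\ell w_\ell$ proves (D1).

Now let $|\Lambda|\le k^6|\Phi|<2k^7p^m$, and choose $a$ uniformly at random.
Since $\sum_a\sum_J|Y_J(a)|\le|\Lambda|$, the probability that some $Y_J(a)$ has
more than $4k^7$ elements is less than $1/2$. Consider $J$ with $|J|=2^h>1$, and
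condition on $a_1,\dots,a_{h-1}$. This fixes $Y_{J'}(a)$ and $Y_{J''}(a)$. Two
distinct pairs $(y',y'')$ give the same value $y'+a_hy''$ for at most one
$a_h$. So if both sets have at most $4k^7$ elements, the map
$(y',y'')\mapsto y'+a_hy''$ fails to be injective on their product with
probability at most $128k^{28}/p$. There are fewer than $k$ such intervals, and
$128k^{29}/p\le1/2$. Hence for some $a$ all these maps are injective.

Fix this $a$ and any $y$. On a path with all values in the sets $Y_J(a)$, each
value determines those of the two halves. Thus for each $\ell$ at most one of
$R(\ell,0)$ and $R(\ell,1)$ is true. Choose $w\in\{0,1\}^k$ such that
$R(\ell,\beta)$ implies $w_\ell=\beta$. If the disjunct for $t$ in
$E(a,y,\varphi,z)$ is true, then $\sum_\ell c_\ell w_\ell\ge t$ and
$\sum_\ell c_\ell(1-w_\ell)\ge c-t$. So $\sum_\ell c_\ell w_\ell=t$, and
$z=\varphi(w)$. This proves (D2).
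\end{proof}

\begin{theorem}[Equivalence Theorem for Formulae]\label{form}
There is a constant $d$ such that the following statements are equivalent.
\begin{enumerate}
\item $\PT\subseteq\polyL$.
\item A minimal assignment of a satisfiable monotone formula can be computed in
polylogarithmic space.
\item A minimal assignment of a satisfiable monotone threshold formula of depth
at most $d$ can be computed in polylogarithmic space.
\end{enumerate}
In particular, neither problem is solvable in $\NC$ unless $\PT\subseteq\polyL$.
\end{theorem}

\begin{proof}
The output bits of the greedy algorithm form a language in $\PT$. So the first
statement implies the other two.

For the converse directions let a program of length $k$ be given. Under the
second statement, take $G$ and $\Out$ from the proof of Theorem~\ref{main}.
Under the third, take them from Theorem~\ref{constr} with the decoder of
Lemma~\ref{code2}, and let $d$ be the constant that bounds their depth. In both
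cases unfolding yields formulae of size $k^{O(\log k)}$, which can be generated
in space $(\log k)^{O(1)}$.

Run the assumed algorithm on the formula for $G$, and evaluate $\Out$ on the
result. As usual, bits of the intermediate strings are recomputed whenever they
are needed. These strings have length $k^{O(\log k)}$, so the total space is
$(\log k)^{O(1)}$. By Theorem~\ref{constr} we obtain the value of the program,
and Proposition~\ref{cvp} gives $\PT\subseteq\polyL$.
\end{proof}

We have not shown that the problem for monotone formulae is $\PT$-complete,
since our formulae are not of polynomial size. By Theorem~\ref{constr}, it
would suffice to construct in logspace a decoder whose outputs are monotone
formulae of polynomial size, because threshold gates have such formulae
\cite{aks}. We also do not know whether Corollary~\ref{kuwcor} remains true for
matroids, for which the oracle lower bound of \cite{kuw} does hold.

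\begin{thebibliography}{99}

\bibitem{aks} M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi.
Sorting in $c\log n$ parallel steps.
\emph{Combinatorica}, 3:1--19, 1983.

\bibitem{av} N.~Anari and V.~V. Vazirani.
Matching is as easy as the decision problem, in the NC model.
In \emph{Proc.\ 11th ITCS}, 2020.

\bibitem{bat} K.~E. Batcher.
Sorting networks and their applications.
In \emph{Proc.\ AFIPS Spring Joint Computer Conference}, pages 307--314, 1968.

\bibitem{bor} A.~Borodin.
On relating time and space to size and depth.
\emph{SIAM J.\ Comput.}, 6:733--744, 1977.

\bibitem{cook} S.~A. Cook.
A taxonomy of problems with fast parallel algorithms.
\emph{Information and Control}, 64:2--22, 1985.

\bibitem{ghr} R.~Greenlaw, H.~J. Hoover and W.~L. Ruzzo.
\emph{Limits to Parallel Computation: P-Completeness Theory}.
Oxford University Press, 1995.

\bibitem{har} D.~G. Harris.
Derandomized concentration bounds for polynomials, and hypergraph maximal
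independent set.
In \emph{Proc.\ 29th SODA}, 2018. Extended version: arXiv:1609.06156.

\bibitem{kuw} R.~M. Karp, E.~Upfal and A.~Wigderson.
The complexity of parallel search.
\emph{J.\ Comput.\ Syst.\ Sci.}, 36:225--253, 1988.

\bibitem{kw} R.~M. Karp and A.~Wigderson.
A fast parallel algorithm for the maximal independent set problem.
\emph{J.\ ACM}, 32:762--773, 1985.

\bibitem{kre} M.~W. Krentel.
The complexity of optimization problems.
\emph{J.\ Comput.\ Syst.\ Sci.}, 36:490--509, 1988.

\bibitem{lad} R.~E. Ladner.
The circuit value problem is log space complete for P.
\emph{SIGACT News}, 7(1):18--20, 1975.

\bibitem{luby} M.~Luby.
A simple parallel algorithm for the maximal independent set problem.
\emph{SIAM J.\ Comput.}, 15:1036--1053, 1986.

\bibitem{miy} S.~Miyano.
The lexicographically first maximal subgraph problems: P-completeness and NC
algorithms.
\emph{Math.\ Systems Theory}, 22:47--73, 1989.

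\bibitem{npr} H.~Q. Ngo, E.~Porat and A.~Rudra.
Efficiently decodable error-correcting list disjunct matrices and applications.
In \emph{Proc.\ 38th ICALP}, 2011.

\bibitem{post} E.~L. Post.
\emph{The Two-Valued Iterative Systems of Mathematical Logic}.
Princeton University Press, 1941.

\bibitem{rv} S.~Reith and H.~Vollmer.
The complexity of computing optimal assignments of generalized propositional
formulae. arXiv:cs/9809116, 1998.

\bibitem{stv} M.~Sudan, L.~Trevisan and S.~Vadhan.
Pseudorandom generators without the XOR lemma.
\emph{J.\ Comput.\ Syst.\ Sci.}, 62:236--266, 2001.

\end{thebibliography}

\end{document}
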